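# On the Limits of Sparsity and Soft DAG Constraints for Learning Nonparametric DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear Gaussian models, a sparsity-penalized likelihood can be optimized over all directed graphs, with acyclicity needed only to break ties. We determine, at the population level, when this remains true for nonparametric structural equations. Say that a graph *fits* a density if uniquely solvable, piecewise smooth models on it approach that density in Kullback–Leibler divergence. For a regular, faithful Bayesian network that meets a generic rank condition, we give an exact formula for the fewest edges in a fit. The true Directed Acyclic Graph (DAG) is a sparsest fit if and only if its parent sets satisfy a counting condition. The condition holds when all in-degrees are at most two. It fails when two nodes share three parents, or when a DAG on $d$ nodes has at least $2d-2$ edges.

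Sparsity can also fail for exact, smooth representations. One fixed cyclic graph with $2d-2$ edges generates every smooth density on the cube that is sufficiently close to uniform in a suitable $C^K$ norm, using arbitrarily weak feedback. If one equation may be implicit, the same graph generates every smooth positive density on $\mathbb R^d$ that obeys a mild tail bound. For $d\ge4$, no sparser graph has this last property.

## 1 Introduction

Much of the difficulty of learning a DAG from data comes from the acyclicity constraint. Under faithfulness, the sparsest DAGs that represent a distribution form the true Markov equivalence class [12]. Finding them requires either a combinatorial search or a hard algebraic constraint, as in NOTEARS and its nonparametric extension [19, 20].

Ng, Ghassami and Zhang [11] showed that the constraint can be relaxed for linear Gaussian models. Their method, GOLEM, retains the log-determinant term of the likelihood and searches over all directed graphs. Under their assumptions, a cyclic graph may tie with the true DAG but cannot have fewer edges. A soft DAG penalty is then enough, and even that is unnecessary when the skeleton has no triangle.

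The same likelihood is available for nonlinear equations, and it has been used with a sparsity penalty and no DAG constraint [14]. This raises the question of whether the sparsest explanation of acyclic data can always be taken acyclic, or whether that is special to linear models. We answer the question for nonparametric equations. Our contributions are:

- We compute the number of edges in the sparsest piecewise smooth fit for every DAG, assuming regularity, faithfulness and a generic rank condition (Theorem 1). This gives a necessary and sufficient condition for a tie-breaking DAG penalty to work (Corollary 1).
- We show that a star with $2d-2$ edges exactly generates all smooth densities near the uniform one, with smooth and contractive mechanisms (Theorem 2). Consequently, when the true DAG has more edges than the star, no fixed ratio between the edge penalty and a weighted DAG penalty works for all of its faithful distributions (Corollary 2).
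- We show that every smooth positive density with a mild tail bound is mapped to independent noise by a diffeomorphism whose Jacobian has at most $2d-2$ nonzero off-diagonal entries. For $d\ge 4$, no fixed pattern with fewer entries suffices (Theorem 3). The classical triangular map [13] uses $d(d-1)/2$.

Section 2 describes the model and earlier work. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 Background

### 2.1 Nonparametric Structural Model

Let $H$ be a directed graph on $\{1,\dots,d\}$, $d\ge2$, with no self-loops. The *family* $F_i^H$ consists of node $i$ and its parents. A *root* is a node with no parents, and each node counts as its own ancestor. A 2-cycle counts as two edges.

Smooth increasing changes of the individual coordinates affect neither graphs nor Kullback–Leibler (KL) divergences. We therefore take the variables to lie in the unit interval and the noise variables $N_i$ to be independent and uniform.

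**Definition 1 (Structural Model).** Let $J$ be $(0,1)$ or $[0,1)$. A model on $H$ is a Borel map $T:J^d\to J^d$ in which $T_i$ depends only on $x_{F_i^H}$, such that:

- **(M1)** $T$ is a bijection.
- **(M2)** $T_i$ is a bijection in $x_i$ for each value of the parents.
- **(M3)** $T$ restricts to a $C^1$ diffeomorphism between two open sets of full measure.

By (M2), the equation $T_i(X)=N_i$ can be written as $X_i=f_i(X_{\mathsf{PA}_i},N_i)$. We call $f_i$ the *mechanism* of node $i$. By (M1), these equations have exactly one solution for every noise value. By (M3), the solution has density
$$p_T=|\det DT|.$$
Linear Gaussian models, cyclic or not, are special cases after a change of coordinates.

### 2.2 The GOLEM Method and Related Work

The analysis in [11] builds on the equivalence theory of [5]. It penalizes the number of edges and lets the likelihood dominate the penalties. Theorem 2 of [11] states that the optimum then has as many edges as the true DAG. Theorem 1 of [11] adds that the optimum is acyclic when the true skeleton is triangle-free. Recent work treats cyclic linear Gaussian models with latent confounders [7], and generalized linear models under an acyclicity constraint [4].

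Nonlinear feedback models can violate d-separation [17]. They obey the weaker σ-separation criterion under suitable solvability conditions [3]. These results do not determine which densities a smooth model on a given graph can generate. Identifiability of cyclic additive noise models, a smaller class than ours, is studied for two variables in [10].

Sparsity of *triangular* transport maps is studied in [2, 16]. Our constructions store information in the fine scales of one coordinate. This idea goes back to Kolmogorov's superposition theorem [9], and it has been used to approximate distributions in Wasserstein distance [1, 8]. Here we need convergence of likelihoods, or exact equality, under a prescribed Jacobian pattern. We also use three classical tools: lattice integration rules [15], the iteration of Graves [6], and chattering controls [18].

## 3 Asymptotic Role of the Sparsity and DAG Penalties

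We adopt the asymptotic regime of [11]. Given the true density $p$, a graph receives the population score
$$\mathcal S(H)=\inf_{T\text{ on }H}\mathrm{KL}(p\,\|\,p_T)+\lambda_1|E(H)|.$$

**Definition 2 (Fit).** A graph $H$ *fits* $p$ if the infimum above is zero.

There are finitely many graphs, so for small $\lambda_1>0$ the minimizers of $\mathcal S$ are the sparsest fits. An additional penalty on cyclic graphs that is smaller than $\lambda_1$ only breaks ties.

Conditional independence is preserved under $L^1$ limits of densities, since one can pass to a subsequence along which all marginal densities converge almost everywhere. By Pinsker's inequality, a DAG can therefore fit $p$ only if $p$ is Markov to it.

### 3.1 General Nonparametric Case

Let $G$ be the true DAG. Write $F_j$ for its families and $r$ for its number of roots.

**Assumption 1 (Regularity).** We have $p=\prod_jp_j$, where each conditional density $p_j(x_j\mid x_{\mathsf{PA}_j})$ is positive and continuous on the open cube, and $\mathbb E|\log p_j|<\infty$.

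**Assumption 2 (Faithfulness).** Every conditional independence of $p$ corresponds to a d-separation in $G$.

The last assumption says that the variables in a family interact fully. Consider $n\times\dots\times n$ arrays with one index for each element of a set $F$. Let $\mathcal V_{F,n}$ be the closure of the set of arrays
$$\Big|\sum_{t=1}^{d!}\ \prod_{i\in F}A_{t,i}\Big|,$$
where operations are entrywise and the real array $A_{t,i}$ does not depend on index $i$.

**Assumption 3 (Rank Condition).** For each inclusion-maximal family $F_j$ with $|F_j|\ge2$, there are an integer $n$ and a product grid with $n$ points per coordinate on which the array of values of $p_j$ lies outside $\mathcal V_{F_j,n}$.

This condition is generic. The set $\mathcal V_{F,n}$ is semialgebraic of dimension at most $d!\,|F|\,n^{|F|-1}$, so it is a closed null set once $n>d\cdot d!$. The condition thus survives small uniform perturbations. It can also be enforced by adding arbitrarily small smooth bumps at the grid points, with compensating bumps elsewhere. Small perturbations of the $p_j$ preserve faithfulness. By perturbing a faithful linear Gaussian model, we see that every DAG has densities satisfying all three assumptions.

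**Definition 3 (Excess).** For a nonempty set $C$ of non-root nodes, put $F(C)=\bigcup_{j\in C}F_j$ and
$$e(C)=\sum_{j\in C}\big(|F_j|-2\big)-\big(|F(C)|-2\big).$$

In particular, $e(\{j\})=0$ and $e(\{i,j\})=|F_i\cap F_j|-2$.

**Theorem 1.** *Under Assumptions 1–3, the smallest number of edges in a graph that fits $p$ is*
$$s(G)=|E(G)|-\max_{\mathcal C}\sum_{C\in\mathcal C}e(C),$$
*where $\mathcal C$ ranges over the partitions of the non-root nodes. A fit with $s(G)$ edges exists under Assumption 1 alone.*

The formula determines what each penalty can achieve.

**Corollary 1.** *Suppose Assumptions 1–3 hold.*

- *(a) If $e(C)\le0$ for all $C$, then $G$ is a sparsest fit, and every acyclic sparsest fit is Markov equivalent to $G$.*
- *(b) If $e(C)>0$ for some $C$, then every sparsest fit is cyclic. This part does not need Assumption 3.*
- *(c) If $e(C)\ge0$ for some $C$ with $|C|\ge2$, then some sparsest fit is cyclic.*
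- *(d) Suppose that $e(C)<0$ whenever $|C|\ge2$, and that every node with two or more parents has two or more root ancestors. Then every sparsest fit is a DAG Markov equivalent to $G$.*

By (a) and (b), sparsity with a tie-breaking DAG penalty recovers the Markov equivalence class exactly when no set has positive excess. Three cases illustrate the condition.

*In-degree at most two.* If $t$ nodes of $C$ have two parents, then $|F(C)|\ge t+2$. For $t\ge1$, this follows by counting those nodes and the two parents of the earliest one. Hence (a) applies.

*Shared parents.* Two nodes with three common parents have positive excess. This can occur in a triangle-free DAG, and (b) applies to faithful linear Gaussian data. The conclusions of [11] can therefore fail merely because the search class is enlarged. Appendix A works out this example.

*Many edges.* If $G$ has an edge, the set of all non-root nodes has excess at least $|E(G)|-(2d-r-2)$. So (b) applies whenever $|E(G)|\ge2d-2$. It also applies, with probability tending to one as $d\to\infty$, to the Erdős–Rényi benchmarks ER2 and ER4 of [11]. Indeed, an ER$k$ graph has $(k+o(1))d$ edges and a positive proportion of isolated nodes.

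Theorem 1 and Corollary 1 are proved in Appendix B.

### 3.2 With Exact and Smooth Models

The fits constructed for Theorem 1 are limits of models that use addition modulo one. These models are smooth for angular variables, but they have jumps on an interval. One might hope to restore the role of sparsity by requiring exact equality, smooth mechanisms and stable feedback. The next result rules this out.

Let $H_\star$ be the *two-way star*, with edges $i\to d$ and $d\to i$ for every $i<d$. It has $2d-2$ edges.

**Theorem 2.** *For each $d\ge2$ there is an integer $K$ with the following property. For every $\eta>0$ there is $\delta>0$ such that each density $p\in C^\infty([0,1]^d)$ with $\|p-1\|_{C^K}\le\delta$ equals $p_T$ for a model $T$ on $H_\star$. The mechanisms are $C^\infty$ on the open cube, are strictly increasing in their noise, and satisfy $|\partial f_i/\partial x_j|\le\eta$.*

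For $\eta<1/d$, the equations form a contraction in the maximum norm. They then have a unique solution after every perfect intervention as well. Thus the star and the complete DAG generate a common open set of smooth densities. This is a nonparametric counterpart of quasi equivalence [5]. In the linear Gaussian class, a parameter count excludes it for $d\ge5$.

Weak feedback also escapes a weighted DAG penalty. Put $W_{ji}=\sup|\partial f_i/\partial x_j|$ and $h(W)=\operatorname{tr}e^{W\circ W}-d$, following [19, 20].

**Corollary 2.** *Let $G$ be a DAG with more than $2d-2$ edges, and let $\lambda>0$. There is $\delta>0$ for which the following holds. Suppose $p\in C^\infty([0,1]^d)$ is Markov to $G$, $\|p-1\|_{C^K}\le\delta$, and adjacent nodes are dependent given every set of other nodes. Then $p$ is generated exactly by a smooth contractive cyclic model whose penalty $|E|+\lambda h(W)$ is smaller than that of every acyclic fit. Such densities exist for every $G$ and $\delta$.*

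The likelihood $|\det DT|$ does not require (M2). If we drop (M2) at the centre of the star, the restriction to weak dependence disappears.

**Theorem 3.** *Let $p$ be a smooth positive density on $\mathbb R^d$, $d\ge2$, with $p(x)\le A\prod_i(1+|x_i|)^{-1-\gamma}$ for some $A,\gamma>0$.*

- *(a) There is a $C^\infty$ diffeomorphism $T:\mathbb R^d\to(0,1)^d$ with $\det DT=p$ in which $T_i$ depends only on $(x_i,x_d)$ for every $i<d$.*
- *(b) Let $d\ge4$. Suppose a graph $H$ admits, for every such $p$, a $C^1$ diffeomorphism $T:\mathbb R^d\to(0,1)^d$ with $|\det DT|=p$ in which $T_i$ depends only on $x_{F_i^H}$. Then $|E(H)|\ge2d-2$.*

Part (a) covers all nondegenerate Gaussian densities. For any density in this class, an exact nonlinear unmixing with the sparsest Jacobian has at most $2d-2$ off-diagonal entries, however many edges the true DAG has.

Theorem 2 and Corollary 2 are proved in Appendix C, and Theorem 3 in Appendix D.

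## 4 Conclusion

In the linear Gaussian setting of [11], feedback cannot save edges on generic acyclic data. For piecewise smooth nonparametric models it can, and Theorem 1 gives the exact saving under Assumptions 1–3. Theorems 2 and 3 show that a quadratic number of edges can be saved with exact, smooth representations as well.

Our results concern population likelihoods and edge counts. They do not cover additive noise classes, $\ell_1$ penalties, or finite-sample estimators that bound higher derivatives. We leave open whether the formula of Theorem 1 holds for globally smooth maps on the open cube, and whether the ancestor condition in Corollary 1(d) can be removed.

# Appendices

## A An Example of a Cycle That Saves an Edge

Let $G$ have the six edges from $\{1,2,3\}$ to $\{4,5\}$. Suppose its conditional densities are smooth, positive and 1-periodic. Write
$$S_j(x)=\int_0^{x_j}p_j(t\mid x_{\mathsf{PA}_j})\,dt.$$
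For a large integer $\omega$, take $T_j=S_j$ for $j\le3$ and, modulo one,
$$T_4=S_4-\omega^{-1}p_4\,(S_5-x_5),\qquad T_5=x_5+\omega x_4.$$
This model has five edges: $1,2,3\to4$ and $4\rightleftarrows5$. Its determinant in the last two variables is
$$\partial_4T_4-\omega\,\partial_5T_4=p_4p_5-\omega^{-1}(\partial_4p_4)(S_5-x_5).$$
Hence $p_T\to p$ uniformly as $\omega\to\infty$. Conditions (M1)–(M3) are verified in the general construction below.

## B Proofs of Theorem 1 and Corollary 1

Since $|E(G)|=d-r+\sum_{j\text{ non-root}}(|F_j|-2)$, we have
$$s(G)=d-r+\min_{\mathcal C}\sum_{C\in\mathcal C}\big(|F(C)|-2\big).\tag{1}$$

### B.1 Upper Bound

Number the nodes in a topological order. Fix a partition $\mathcal C$ of the non-root nodes, and add a singleton class for each root. Call the smallest node of each class its *hub* and the other nodes its *leaves*. Write $C_a$ for the class with hub $a$.

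Define $H_{\mathcal C}$ by giving $a$ the parents $\bigcup_{j\in C_a}F_j\setminus\{a\}$, and giving each leaf its hub as its only parent. The number of edges is
$$\sum_{C\in\mathcal C}\big(|F(C)|-1+|C|-1\big)=d-r+\sum_{C\in\mathcal C}\big(|F(C)|-2\big).$$
We show that $H_{\mathcal C}$ fits $p$ under Assumption 1.

**Periodic densities.** Suppose first that each $p_j$ is smooth, positive and 1-periodic in every variable. With $S_j$ as in Appendix A, put $R_j=S_j-x_j$. This function is periodic, depends only on $x_{F_j}$, and satisfies $\partial_jR_j=p_j-1$.

Let $M$ be a large integer and $\omega_j=M^{(d+1)^j}$. For a leaf $l\in C_a$, put $A_l=\prod_{k\in C_a,\,k<l}p_k$. Define, modulo one,
$$T_l=x_l+\omega_lx_a,\qquad T_a=S_a-\sum_{l\in C_a\setminus\{a\}}\omega_l^{-1}A_lR_l.$$
This is a smooth self-map of the torus $(\mathbb R/\mathbb Z)^d$ that respects $H_{\mathcal C}$.

Replacing each leaf coordinate by $T_l$ is a linear change of variables with determinant one. It follows that
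$$\det DT=\det\big(V_bT_a\big)_{a,b\text{ hubs}},\qquad V_b=\partial_b-\sum_{k\in C_b\setminus\{b\}}\omega_k\partial_k.$$
Consider the summand of $V_b$ that differentiates in $x_k$, so that $k\ge b$.

- Applied to $S_a$, it gives $0$ if $k>a$, gives $p_a$ if $k=a$, and gives $O(\omega_a)$ if $k<a$. The last case requires $b<a$.
- Applied to $-\omega_l^{-1}A_lR_l$, it gives $0$ if $k>l$, gives $A_l(p_l-1)$ if $k=l$, and gives $O(\omega_k/\omega_l)=O(\omega_b^{-d})$ if $k<l$.

The cases $k=a$ and $k=l$ occur only when $b=a$. The diagonal entries therefore telescope:
$$V_aT_a=p_a+\sum_{l\in C_a\setminus\{a\}}A_l(p_l-1)+o(1)=\prod_{k\in C_a}p_k+o(1).$$
The other entries are $O(\omega_a)$ for $b<a$ and $O(\omega_b^{-d})$ for $b>a$.

Take a nonidentity permutation in the expansion of the determinant, and let $b$ be the largest hub that it moves. Its factor in column $b$ is $O(\omega_b^{-d})$. There are at most $d-1$ other factors, and each is $O(\omega_b)$. The term thus tends to zero, so $\det DT\to p$ uniformly as $M\to\infty$.

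For large $M$, the Jacobian is positive, so $T$ is a covering map of the torus. Its number of sheets is the integer $\int\det DT$, which tends to one. Hence $T$ is a diffeomorphism of the torus, which gives (M1) and (M3) on $[0,1)^d$. Each $T_i$ has degree one in $x_i$, with $\partial_lT_l=1$ and $\partial_aT_a=p_a+o(1)>0$. This gives (M2).

**General densities.** Fix $\varepsilon\in(0,1/2)$ and compact sets $D_j\subset(0,1)^{F_j}$. Choose smooth compactly supported functions $g_j$ with $0\le g_j\le(1-\varepsilon)p_j$ everywhere and $g_j\ge(1-2\varepsilon)p_j$ on $D_j$. Then
$$\tilde p_j=g_j+1-\int_0^1g_j\,dx_j$$
is a smooth periodic conditional density, and $\tilde p_j\ge\max(g_j,\varepsilon)$. Consequently,
$$\mathbb E\log\frac{p_j}{\tilde p_j}\le-\log(1-2\varepsilon)+\mathbb E\Big[\mathbf 1\{X_{F_j}\notin D_j\}\big(|\log p_j|+\log\tfrac1\varepsilon\big)\Big].$$
Taking $\varepsilon$ small and then the $D_j$ large makes $\mathrm{KL}(p\|\tilde p)$ arbitrarily small, where $\tilde p=\prod_j\tilde p_j$. The periodic construction gives $p_T/\tilde p\to1$ uniformly, so $\mathrm{KL}(p\|p_T)\to\mathrm{KL}(p\|\tilde p)$. Thus $H_{\mathcal C}$ fits $p$.

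### B.2 Lower Bound

**Lemma 1.** *Suppose Assumptions 1 and 3 hold. Let $T^{(t)}$ be a sequence of almost everywhere differentiable maps whose $i$th components depend only on $x_{F_i^H}$. If $|\det DT^{(t)}|\to p$ in $L^1$, then every non-root family of $G$ lies in a family of $H$.*

*Proof.* It suffices to treat a maximal family $F=F_j$. Suppose that no family of $H$ contains it. Pass to a subsequence that converges almost everywhere.

Choose a grid in $x_F$ with $n$ points per coordinate, and fix the remaining coordinates. For almost every such choice, differentiability and convergence hold at all the grid points. Each row of $DT^{(t)}$ is independent of at least one variable in $F$. By the Leibniz formula, the array of values of $|\det DT^{(t)}|$ lies in $\mathcal V_{F,n}$. So does its limit, the array of $p$.

Distinct nodes of a DAG have distinct families. By maximality of $F$, each $p_k$ with $k\ne j$ is therefore independent of some variable in $F$. Dividing by these positive factors preserves $\mathcal V_{F,n}$. The array of $p_j$ thus lies in $\mathcal V_{F,n}$ for almost every grid, and by continuity for every grid. This contradicts Assumption 3. ∎

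Let $H$ fit $p$ and have $r_H$ roots. These roots are independent under every model on $H$, and hence under $p$. By faithfulness, their ancestor sets in $G$ are pairwise disjoint. Each of these sets contains a root of $G$, so $r_H\le r$.

By Pinsker's inequality and Lemma 1, we can assign each non-root node $j$ of $G$ to a node $i$ with $F_j\subseteq F_i^H$. Such an $i$ is not a root of $H$. Let $C_i$ be the set of nodes assigned to $i$. By (1),
$$
\begin{aligned}
|E(H)|&=d-r_H+\sum_{i\text{ non-root in }H}\big(|F_i^H|-2\big)\\
&\ge d-r+\sum_{i:\,C_i\ne\emptyset}\big(|F(C_i)|-2\big)\ \ge\ s(G).
\end{aligned}\tag{2}
$$
This completes the proof of Theorem 1. ∎

### B.3 Proof of Corollary 1

We use the following standard fact [12]. If $p$ is Markov and faithful to $G$, then every DAG to which $p$ is Markov has at least $|E(G)|$ edges, with equality only if it is Markov equivalent to $G$.

Parts (a) and (b) follow from this fact and Theorem 1, and (b) uses only the upper bound.

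For (c), we may assume by (b) that no excess is positive. Take the partition consisting of $C$ and singletons. Then $H_{\mathcal C}$ has $|E(G)|=s(G)$ edges and contains a 2-cycle.

For (d), let $H$ be a sparsest fit, so that equality holds throughout (2). Then $r_H=r$, every nonempty $C_i$ is a singleton, and $F_i^H=F(C_i)$ for these $i$. Both graphs have $d-r$ non-root nodes, so they have the same non-root families.

The $r$ roots of $H$ have disjoint ancestor sets in $G$, so each set contains exactly one root of $G$. By hypothesis, every node in these sets has at most one parent. The sets are therefore directed paths. Reversing the paths gives a DAG $G'$ with the same skeleton, v-structures and non-root families as $G$, and with the same roots as $H$.

It follows that $F_i^H=F^{G'}_{\pi(i)}$ for a permutation $\pi$. Since $i\in F^{G'}_{\pi(i)}$, node $i$ comes no later than $\pi(i)$ in a topological order of $G'$. This forces $\pi$ to be the identity, so $H=G'$. ∎

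## C Proofs of Theorem 2 and Corollary 2

Put $m=d-1$ and write points as $(x,y)\in[0,1]^m\times[0,1]$. Fix
$$\nu=2m+5,\qquad s=m\nu+2,\qquad k=m(s+6),\qquad K=2k+s+m+2.$$
Let $L$ be a large integer, and assume $\|p-1\|_{C^K}\le L^{-s}$. Constants hidden in $\lesssim$ depend only on $m$.

Let $P(x,y)$ be the integral of $p(\cdot,y)$ over $\prod_i[0,x_i]$. We seek mechanisms $x_i=g_i(u_i,y)$, $i\le m$, such that
$$\int_0^1P\big(g(u,y),y\big)\,dy=u_1\cdots u_m\qquad\text{for all }u\in[0,1]^m.\tag{3}$$
This says that the noise variables of these $m$ nodes are independent and uniform. The plan is to give each Fourier mode of (3) its own interval of $y$, and to solve for all the modes together.

### C.1 A Function Space

Put $\beta(u)=u(1-u)$. In one variable, define $\psi_*(u)=u$ and $\psi_n(u)=\beta(u)e^{\mathrm inu}$ for $n\in\mathbb Z$. Set $\langle*\rangle=1$ and $\langle n\rangle=1+|n|$. For $\alpha\in(\mathbb Z\cup\{*\})^m$, put
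$$\psi_\alpha(u)=\prod_i\psi_{\alpha_i}(u_i),\qquad\langle\alpha\rangle=\prod_i\langle\alpha_i\rangle.$$
For complex sequences $z$ and functions $\phi$ on $[0,1]^m$, define
$$\|z\|=\sum_\alpha\langle\alpha\rangle^s|z_\alpha|,\qquad\|\phi\|_*=\inf\Big\{\|z\|:\phi=\sum_\alpha z_\alpha\psi_\alpha\Big\}.$$
The second norm is a quotient of the first, so it is complete. It dominates the uniform norm and is invariant under complex conjugation.

**Lemma 2.** *For smooth $\phi$, we have $\|\psi_\alpha\phi\|_*\lesssim\langle\alpha\rangle^s\|\phi\|_{C^{k-m}}$. If $\phi$ vanishes whenever some $u_i=0$, then $\|\phi\|_*\lesssim\|\phi\|_{C^k}$.*

*Proof.* A smooth function on the cube has a $2\pi$-periodic extension with comparable norm of any fixed order. Hence $\phi=\sum_{j\in\mathbb Z^m}\hat\phi_je^{\mathrm ij\cdot u}$ with
$$|\hat\phi_j|\lesssim\|\phi\|_{C^{k-m}}\prod_i\langle j_i\rangle^{-s-5}.$$
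In one variable, $\psi_ne^{\mathrm iju}=\psi_{n+j}$ and $\langle n+j\rangle\le\langle n\rangle\langle j\rangle$. Also,
$$\psi_*e^{\mathrm iju}=e^{\mathrm ij}\psi_*+\beta\rho_j,\qquad\rho_j(u)=-\mathrm ij\int_0^1e^{\mathrm ij(u+t(1-u))}\,dt.$$
Expanding $\rho_j$ in the same way gives $\|\beta\rho_j\|_*\lesssim\|\rho_j\|_{C^{s+2}}\lesssim\langle j\rangle^{s+3}$. Taking products over the coordinates, we obtain
$$\|\psi_\alpha e^{\mathrm ij\cdot u}\|_*\lesssim\langle\alpha\rangle^s\prod_i\langle j_i\rangle^{s+3}.$$
Summing over $j$ proves the first claim. The second follows from the first and the identity
$$\phi(u)=u_1\cdots u_m\int_{[0,1]^m}(\partial_1\cdots\partial_m\phi)(t_1u_1,\dots,t_mu_m)\,dt.\qquad∎$$

### C.2 A Family of Mechanisms

Let $\mathcal A$ be the set of indices other than $(*,\dots,*)$. Choose lengths $\tau_\alpha$, $\alpha\in\mathcal A$, that are proportional to $\langle\alpha\rangle^{-2}$ and sum to one. Enumerate $\mathcal A$ and place intervals $I_\alpha=[y_\alpha,y_\alpha+\tau_\alpha]$ end to end, starting at $0$. They accumulate only at $1$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$.

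For a given $\alpha\in\mathcal A$, write
$$S=\{i:\alpha_i\ne*\},\qquad M=L\langle\alpha\rangle,\qquad a=M^{-\nu}.$$
For $\theta\in(\mathbb R/2\pi\mathbb Z)^m$, put $\theta_S=\sum_{i\in S}\theta_i$. Given $c\in\mathbb C$ with $|c|\le1/2$, consider the map that adds $\operatorname{Re}(\mathrm ice^{-\mathrm i\theta_S})$ to coordinate $\min S$. It is a diffeomorphism with Jacobian determinant $1+\operatorname{Re}(ce^{-\mathrm i\theta_S})$. Its inverse $\Theta_c$ therefore sends the uniform distribution to the distribution with this relative density. The derivatives of $\Theta_c$ of any fixed order, in $c$ and in the angles, are bounded uniformly.

Define
$$\xi_i(u_i,t,\theta)=a\,\chi(t)\,\beta(u_i)\cos(\alpha_iu_i+\theta_i)\quad(i\in S),\qquad\xi_i=0\quad(i\notin S).$$
Let $\vartheta(t)=2\pi(Mt,M^2t,\dots,M^mt)$. Given parameters $|c_\alpha|\le1/2$, set
$$g_i(u_i,y)=u_i+\xi_i\big(u_i,t,\Theta_{c_\alpha}(\vartheta(t))\big)\qquad\text{for }y=y_\alpha+\tau_\alpha t\in I_\alpha,$$
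and $g_i(u_i,1)=u_i$. Each $g_i$ takes values in $[0,1]$, fixes $u_i=0$ and $u_i=1$, and is $C^\infty$ on $\{y<1\}$.

On $I_\alpha$, a derivative in $y$ costs a factor $O(M^{m+2})$, and a derivative in $u_i$ costs $O(M)$. So the $C^2$ norm of $g_i-u_i$ there is $O(aM^{2m+4})=O(1/M)$. This tends to zero along the enumeration. Hence $g_i$ is $C^2$ on the closed square, and
$$\|g_i-u_i\|_{C^2}\lesssim1/L\tag{4}$$
for every choice of the parameters.

### C.3 The Contribution of One Interval

Fix $\alpha$, write $c=c_\alpha$ and $y=y_\alpha+\tau_\alpha t$, and put
$$\Psi(t,\vartheta)=P\big(u+\xi(u,t,\Theta_c(\vartheta)),y\big)-P(u,y).$$
Relative to the choice $g=u$, the interval $I_\alpha$ adds $J_\alpha=\tau_\alpha\int_0^1\Psi(t,\vartheta(t))\,dt$ to the left side of (3). Let $\bar J_\alpha$ be $\tau_\alpha$ times the mean of $\Psi$ over all $(t,\vartheta)$, and put $R_\alpha(c)=J_\alpha-\bar J_\alpha$. All three are functions of $u$.

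**The averaging error.** The function $\Psi$ vanishes near $t=0$ and $t=1$, so it is smooth and periodic in $(t,\vartheta)$. Its Fourier mode $(j_0,\dots,j_m)$ survives integration along the curve only if $\sum_ij_iM^i=0$. For a nonzero surviving mode, the first nonzero $j_i$ is divisible by $M$, so $|j|\ge M$. Summing the Fourier tail gives
$$|R_\alpha(c)|\lesssim\tau_\alpha M^{-k-s}\,\|\Psi\|_{C^{k+s+m+1}_{t,\vartheta}}.$$
Apply the same estimate after taking up to $k$ derivatives in $u$ and at most one in $c$. Derivatives in $t$, $\vartheta$ and $c$ cost $O(1)$, and derivatives in $u$ cost $O(M)$. At most $K$ derivatives of $P$ occur. Since $R_\alpha$ vanishes when some $u_i=0$, Lemma 2 yields
$$\|R_\alpha(c)\|_*\lesssim\tau_\alpha M^{-s},\qquad\|R_\alpha(c)-R_\alpha(c')\|_*\lesssim\tau_\alpha M^{-s}|c-c'|.\tag{5}$$

**The averaged term.** In $\bar J_\alpha$, change variables to $\theta=\Theta_c(\vartheta)$, and then replace $\theta_i$ by $\theta_i-\alpha_iu_i$ for $i\in S$. The argument of $P$ becomes
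$$x_i=u_i+a\chi(t)\beta(u_i)\cos\theta_i\quad(i\in S),\qquad x_i=u_i\quad(i\notin S).$$
The point of this shift is that $x$ no longer oscillates in $u$. Its $u$-derivatives are bounded uniformly in $\alpha$.

Let $\mathbb E$ denote the uniform mean over $(t,\theta)$. Since $P(x,y)$ is even in each $\theta_i$,
$$\bar J_\alpha=B_\alpha+\tau_\alpha\operatorname{Re}\big(ce^{\mathrm i\sum_{i\in S}\alpha_iu_i}\big)\,\mathbb E\Big[P(x,y)\prod_{i\in S}\cos\theta_i\Big],$$
where $B_\alpha=\tau_\alpha\mathbb E[P(x,y)-P(u,y)]$.

The term $B_\alpha$ is linear in $P$, and it is zero when $P=x_1\cdots x_m$. It also vanishes when some $u_i=0$. Lemma 2 therefore gives
$$\|B_\alpha\|_*\lesssim\tau_\alpha L^{-s}.\tag{6}$$

In the other term, integrate by parts once in each $\theta_i$, $i\in S$. With $\partial_S=\prod_{i\in S}\partial_i$, the expectation becomes
$$a^{|S|}\prod_{i\in S}\beta(u_i)\ \mathbb E\Big[\chi(t)^{|S|}\,\partial_SP(x,y)\prod_{i\in S}\sin^2\theta_i\Big].$$
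Here $\partial_SP$ equals $\prod_{i\notin S}u_i$ times the average of $p$ as the coordinates $i\notin S$ range over $[0,u_i]$. We conclude that
$$\bar J_\alpha=B_\alpha+\kappa_\alpha\operatorname{Re}(c\psi_\alpha)\,(1+\phi_\alpha),\qquad\kappa_\alpha=\tau_\alpha(a/2)^{|S|}\int_0^1\chi^{|S|}.\tag{7}$$
The real function $\phi_\alpha$ is a weighted average of values of $p-1$. It does not depend on $c$, and $\|\phi_\alpha\|_{C^k}\lesssim L^{-s}$.

### C.4 Solving the Equation

We have $\kappa_\alpha\gtrsim\tau_\alpha M^{2-s}$. Hence $\kappa_\alpha\ge2\rho\langle\alpha\rangle^{-s}$, where $\rho=c_0L^{2-s}$ and $c_0>0$ depends only on $m$. For any sequence $z$ indexed by $\mathcal A$ with $\|z\|\le\rho$, the parameters $c_\alpha=z_\alpha/\kappa_\alpha$ thus satisfy $|c_\alpha|\le1/2$.

By (7), equation (3) reads $\Lambda z+\Gamma(z)=0$, where $\Lambda z=\operatorname{Re}\sum_{\alpha\in\mathcal A}z_\alpha\psi_\alpha$ and
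$$\Gamma(z)=\int_0^1P(u,y)\,dy-\prod_iu_i+\sum_{\alpha\in\mathcal A}\Big[B_\alpha+\phi_\alpha\operatorname{Re}(z_\alpha\psi_\alpha)+R_\alpha(z_\alpha/\kappa_\alpha)\Big].$$
Lemma 2, together with (5), (6) and the bound on $\kappa_\alpha$, gives
$$\|\Gamma(0)\|_*\lesssim L^{-s},\qquad\|\Gamma(z)-\Gamma(z')\|_*\lesssim L^{-2}\|z-z'\|.$$
Take $L$ so large that $\|\Gamma(0)\|_*\le\rho/4$ and $\Gamma$ is $\frac14$-Lipschitz on the ball of radius $\rho$.

Both $\Lambda z$ and $\Gamma(z)$ are real and vanish at $u=(1,\dots,1)$. In any expansion of a function, the coefficient of $\psi_{(*,\dots,*)}$ is its value at that point. So every real $\phi$ of finite norm that vanishes there equals $\Lambda w$ for some $w$ with $\|w\|\le2\|\phi\|_*$.

Start with $z^0=0$. Given the residual $e_n=\Lambda z^n+\Gamma(z^n)$, choose $w^n$ with $\Lambda w^n=-e_n$ and $\|w^n\|\le2\|e_n\|_*$, and put $z^{n+1}=z^n+w^n$. Then
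$$\|e_{n+1}\|_*=\|\Gamma(z^{n+1})-\Gamma(z^n)\|_*\le\tfrac12\|e_n\|_*.$$
By induction, the steps have total length at most $4\|e_0\|_*\le\rho$. The iterates remain in the ball and converge to a solution of (3).

### C.5 The Equation at the Centre

By (4), each $g_i(\cdot,y)$ is an increasing diffeomorphism of $[0,1]$. Let $T_i(\cdot,y)$ be its inverse, and put
$$q(u,y)=p\big(g(u,y),y\big)\prod_i\partial_{u_i}g_i,\qquad Q(u,y)=\int_0^yq(u,y')\,dy'.$$
Differentiating (3) once in each $u_i$ gives $Q(u,1)=1$. Define
$$T_d(x,y)=Q\big(T_1(x_1,y),\dots,T_m(x_m,y),y\big).$$
The map $T$ is the composition of the diffeomorphisms $(x,y)\mapsto(u,y)$ and $(u,y)\mapsto(u,Q)$. It is $C^\infty$ on the open cube, and $\det DT=p$.

By (4), $\|q-1\|_{C^1}\lesssim1/L$, and hence $\|T-\mathrm{id}\|_{C^1}\lesssim1/L$. For large $L$, every component $T_i$, including $T_d$, increases from $0$ to $1$ in its own variable. This proves (M2). Finally,
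$$\partial f_i/\partial x_j=-\partial_jT_i/\partial_iT_i=O(1/L).$$
Choosing $L$ large in terms of $\eta$, and $\delta=L^{-s}$, proves Theorem 2. ∎

### C.6 Proof of Corollary 2

Choose $\eta<1/d$ so small that $\lambda h(W)<1$ whenever all entries of $W$ lie in $[0,\eta]$. Theorem 2 gives a model with penalty below $2d-1\le|E(G)|$.

Nonadjacent nodes of a DAG are d-separated by some set. Every acyclic fit therefore contains all the adjacencies of $G$, and has penalty at least $|E(G)|$. In particular, the model from Theorem 2 is cyclic.

For existence, take
$$p_j=1+\cos(2\pi x_j)\sum_{i\in\mathsf{PA}_j}b_{ij}\cos(2\pi x_i).$$
For an edge $i\to j$ and a conditioning set $Z$, conditional independence is the identity $p_{ijZ}\,p_Z=p_{iZ}\,p_{jZ}$ between marginal densities. This identity is polynomial in $b$, and it fails when $b_{ij}$ is the only nonzero coefficient. Hence almost every sufficiently small $b$ meets the hypotheses. ∎

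## D Proof of Theorem 3

### Proof of part (a)

Write points as $(x,y)\in\mathbb R^m\times\mathbb R$, with $m=d-1$. Apply to each $x_i$ the increasing diffeomorphism that carries the density proportional to $(1+t^2)^{-(1+\gamma)/2}$ to the density proportional to $e^{-t^2}$. We may then assume that $p(x,y)\le A'e^{-|x|^2}$.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^m$, and put $\|g\|_\varphi=\sup|g|/\varphi$. For $b\in\mathbb R^m$ and $\varepsilon\in(0,1]$, define
$$q_{b,\varepsilon,y}(v)=\varepsilon^{-m}p\big((v-b)/\varepsilon,\,y\big).$$
By the tail bound, this function depends continuously on $(b,\varepsilon,y)$ in the norm $\|\cdot\|_\varphi$. We will find smooth functions $b(y)$ and $\varepsilon(y)$ for which $b(Y)+\varepsilon(Y)X$ is exactly standard Gaussian.

**Lemma 3.** *Let $I$ be a compact interval with $\mu=\Pr(Y\in I)>0$. Let $g\ge0$ be continuous and compactly supported, with $\int g=\mu$. For every $\zeta>0$ there is a smooth map $(b,\varepsilon):I\to\mathbb R^m\times(0,1]$, equal to $(0,1)$ near the endpoints, such that*
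$$\Big\|\int_Iq_{b(y),\varepsilon(y),y}\,dy-g\Big\|_\varphi<\zeta.$$

*Proof.* For constant $\varepsilon$, consider the mixture
$$\int_{\mathbb R^m}\frac{g(b)}\mu\int_Iq_{b,\varepsilon,y}\,dy\,db.$$
It is the convolution of $g$ with the density of $\varepsilon X$ given $Y\in I$, so it tends uniformly to $g$ as $\varepsilon\to0$. Outside a fixed large ball it is $O(\varepsilon^{-m}e^{-3|v|^2/(4\varepsilon^2)})$. The convergence therefore holds in $\|\cdot\|_\varphi$ as well.

Fix a small $\varepsilon$. By continuity, we can approximate the mixture in this norm by a finite convex combination $\sum_lw_l\int_Iq_{b_l,\varepsilon,y}\,dy$. Divide $I$ into short intervals, and set $b(y)=b_l$ on a fraction $w_l$ of each. By uniform continuity in $y$, the resulting integral tends to the convex combination as the mesh tends to zero.

Finally, smooth this step function and give it the required endpoint values. We can do so by changing it on a set of arbitrarily small measure, while keeping its values in a fixed compact convex subset of $\mathbb R^m\times(0,1]$. The integrand is bounded in norm there, so the added error is arbitrarily small. ∎

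Choose $y_j$ with $\Pr(Y\ge y_j)=2^{-j-1}$ for $j\ge0$. Since $p$ is positive, $y_j\to\infty$. We define $(b,\varepsilon)$ on the intervals $[y_j,y_{j+1}]$ in turn, and track the continuous remainder
$$r_j=\tfrac12\varphi-\int_{y_0}^{y_j}q_{b(y),\varepsilon(y),y}\,dy,\qquad\int r_j=2^{-j-1}.$$

Suppose that $r_j\ge\delta_j\varphi$ for some $\delta_j>0$, which holds for $j=0$. Take a continuous compactly supported cutoff $0\le\chi\le1$ that equals one on $\{|v|\le j\}$ and satisfies $\int\chi r_j\ge\frac34\int r_j$. For a suitable $c\in[\frac12,\frac23]$, the function $g=c\chi r_j$ has integral $2^{-j-2}$. Applying Lemma 3 with $\zeta=\delta_j/6$ gives
$$r_{j+1}\ge\tfrac16r_j\ \text{ everywhere},\qquad r_{j+1}\le\tfrac23r_j\ \text{ on }\{|v|\le j\}.$$
The first inequality lets the induction continue. The second shows that $r_j(v)\to0$ for every $v$.

Repeat the construction on $(-\infty,y_0]$. The pieces join smoothly, and
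$$\int_{\mathbb R}q_{b(y),\varepsilon(y),y}(v)\,dy=\varphi(v)\qquad\text{for every }v,$$
with each half-line contributing $\varphi(v)/2$. Therefore
$$Q(v,y)=\frac12+\frac1{\varphi(v)}\int_{y_0}^yq_{b(t),\varepsilon(t),t}(v)\,dt$$
is smooth, has $\partial_yQ>0$, and maps $\mathbb R$ onto $(0,1)$ for each fixed $v$.

Let $\Phi$ be the standard normal distribution function. With $v=b(y)+\varepsilon(y)x$, define
$$T(x,y)=\big(\Phi(v_1),\dots,\Phi(v_m),Q(v,y)\big).$$
This is a composition of two smooth triangular diffeomorphisms, and it has the required pattern. Its Jacobian determinant is $\varepsilon(y)^m\varphi(v)\,\partial_yQ=p(x,y)$. ∎

### Proof of part (b)

Applying $\Phi^{-1}$ coordinatewise turns any smooth positive density on the closed cube into one that satisfies the tail bound. We may therefore test $H$ on such densities.

First take a density that satisfies Assumption 3 for the complete DAG. By Lemma 1, some node of $H$ has $d-1$ parents. If $H$ has no root, then $|E(H)|\ge2d-2$, as required.

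Suppose that $a$ is a root. The rows of $DT$ are linearly independent, so $T_a$ is strictly monotone and $X_a$ is a function of $N_a$. Write $t=x_a$, and let $z$ collect the other coordinates. Consider
$$p(z,t)=1+\sum_{n\ge1}\varepsilon_n\cos(2\pi nt)\,g_n(z).$$
Here the $g_n$ enumerate the nonconstant real Fourier modes, and the $\varepsilon_n>0$ decrease fast enough that $p$ is smooth and positive.

If some $i\ne a$ does not have $a$ as a parent, then independence of $N_i$ and $X_a$ gives
$$\int\big(T_i(z)-\tfrac12\big)\,p(z,t)\,dz=0\qquad\text{for almost every }t.$$
Thus $T_i-\frac12$ is orthogonal to $1$ and to every $g_n$, so it vanishes. This is impossible for a diffeomorphism. Hence $a$ is a parent of every other node, and $|E(H)|\ge(d-1)+(d-2)$.

If equality holds, then $d-2\ge2$ nodes have $a$ as their only parent. For each such node $i$, independence of the rows of $DT$ gives $\partial_iT_i\ne0$, so $X_i$ is a function of $(X_a,N_i)$. Two of these nodes would then be conditionally independent given $X_a$ under every smooth positive density on the cube, which is false. Therefore $|E(H)|\ge2d-2$. ∎
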